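# ENVELOPE QUANTILE REGRESSION WITH ENDOGENOUS PREDICTORS AND NO EXTERNAL INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope models are used to reduce the variance of estimators that are already consistent. We show that they can also identify structural quantile effects when standard quantile regression is inconsistent. Suppose that the slope lies in an unknown envelope of dimension at most $u$. Of the $p$ predictors, $d$ specified ones and at most $s$ unspecified ones may be endogenous, where $d+s\ge1$. For normal predictors, under bounds on the error density, the slope is globally identified for almost every covariance matrix if $d+2s+2u\le p$, and for none otherwise. Now suppose that this inequality holds with a margin proportional to $p$, that the eigenvalues are well conditioned and not clustered, and that the eigenbasis avoids a set of exponentially small Haar measure. For bounded slopes, $d+s$ proportional to $p$, and $p\le n\le\exp(p)$, the minimax squared error is then of order $\min\{1,up/n\}$. If $d+s$ and $u$ are sufficiently small fractions of $p$, a polynomial-time algorithm attains this rate, up to an exponentially small term, for a class of sub-Gaussian predictors. No moment conditions on the errors are needed.

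**Key words and phrases:** Endogeneity, envelope model, global identification, minimax rate, reducing subspace, sample eigenvectors.

## 1. Introduction

Envelope methodology began with Cook, Li and Chiaromonte (2010), who linked the coefficients of a multivariate regression to the reducing subspaces of a covariance matrix. Cook, Helland and Su (2013) applied the construction to the predictors and related it to partial least squares. Cook and Forzani (2019) and Zhu and Su (2020) allowed the number of predictors to diverge, and Zhou, Cook and Zou (2024) treated the Huber loss. These works take the predictors to be exogenous and aim at a smaller estimation or prediction error.

Ding, Su, Zhu and Wang (2021) brought envelopes to the quantile regression (QR) of Koenker and Bassett (1978). Their envelope quantile regression (EQR) is defined by estimating equations. With $p$ predictors and an envelope of dimension $u$, there are $p-u$ more equations than parameters, and they convert this surplus into efficiency. The count raises a further question. How many of the equations can be false, without our knowing which, before the slope is lost?

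An equation can fail when its predictor is endogenous. The usual remedy is instrumental variable QR (Chernozhukov and Hansen (2005)). It needs excluded instruments, and its global identification conditions go beyond a rank condition. Lewbel (2012) and Gao and Wang (2023) replace exclusion restrictions by heteroscedasticity or nonlinearity, neither of which is available for jointly normal data. For mean regression, Kang et al. (2016) allow fewer than half of the instruments for a given treatment to be invalid, and Pfister and Peters (2022) use sparsity of the slope to manage with fewer instruments. Ćevid, Bühlmann and Meinshausen (2020) and Tang, Kong and Wang (2023) combine a sparse slope with a factor model for the confounding. Janzing and Schölkopf (2018) detect confounding by assuming that the slope is in generic position relative to the eigenvectors, which is the opposite of an envelope assumption.

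In this article, we allow a dense slope, confounding with no factor structure, and an unknown set of endogenous predictors. There are three main results. First, for normal predictors and under density bounds, we give a necessary and sufficient condition for global identification. Generically, it is $d+2s+2u\le p$, where $d$ predictors are declared suspect and $s$ more may be endogenous. Thus a small envelope tolerates nearly half of the predictors being endogenous at unknown positions, and nearly all of them at known positions. Second, for most eigenbases and non-clustered spectra, we find the minimax rate inside this boundary when a fixed fraction of the predictors may be endogenous. The rate $p/n$ of exogenous QR becomes $up/n$, and the extra factor comes from estimating the eigenvectors. Third, when that fraction and $u/p$ are small, a trimmed gradient algorithm attains the same rate. It uses only the original QR equations and does not need normality.

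For mean regression with known covariance, the identification count is an instance of the uncertainty principles of sparse recovery (Donoho and Huo (2001); Candès and Tao (2005)). Two further difficulties arise here. The quantile equations are nonlinear and involve an unknown density, and individual sample eigenvectors need not be consistent at the sample sizes we consider.

Section 2 describes the model, Section 3 gives the identification and minimax results, Section 4 presents the algorithm, and Section 5 discusses limitations. All proofs are in the appended Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_T$ for the subvector of $x$ indexed by $T$. The standard normal density and distribution function are $\phi$ and $\Phi$. Haar measure is the uniform probability on the $p\times p$ orthogonal matrices. Positive constants $c$ and $C$ depend only on the constant $L$ of Section 3 and on any parameter shown as a subscript.

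## 2. EQR with Endogenous Predictors

### 2.1. A brief review of the EQR

Fix $0<\tau<1$. Let $X\in\mathbb R^p$ have mean zero and covariance matrix $\Sigma$, put $W=(1,X^T)^T$, and write
$$Y=\mu+\beta^TX+\varepsilon. \tag{2.1}$$
We observe $n\ge p$ independent copies $(Y_i,X_i)$. A subspace reduces $\Sigma$ if it is spanned by eigenvectors of $\Sigma$. The envelope of $\beta$ is the smallest reducing subspace that contains $\beta$. For $1\le u\le p$, let $\mathcal B_u(\Sigma)$ be the set of vectors whose envelope has dimension at most $u$. These are the vectors with nonzero components in at most $u$ eigenspaces.

The EQR model assumes $\beta\in\mathcal B_u(\Sigma)$ and $P(\varepsilon<0\mid X)=\tau$. The latter yields the equations $\mathrm E[W\{I(\varepsilon<0)-\tau\}]=0$.

### 2.2. The structural model

Let $D$ be a known, possibly empty, set of $d$ suspect predictors, and let $0\le s\le p-d$. Call $A\subseteq\{1,\dots,p\}$ *admissible* if $D\subseteq A$ and $|A\setminus D|\le s$. We weaken the quantile restriction to
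$$P(\varepsilon<0\mid X_{A^c})=\tau\quad\text{for some unknown admissible }A. \tag{2.2}$$
For example, suppose that $Y=Q(X,U)$, where $Q$ is strictly increasing in a uniform rank variable $U$ and $Q(x,\tau)=\mu+\beta^Tx$. If $U$ is independent of $X_{A^c}$, then (2.2) holds, whatever the dependence between $U$ and $X_A$. Here $\beta$ is the effect of setting $X$ on the $\tau$-th quantile of the outcome. Every entry of $\beta$ may be nonzero, so no predictor is excluded.

**Example 1.** Let $X\sim N(0,\Sigma)$ and $\xi\sim N(0,1)$ be independent. Take a vector $e$ supported on $A$ with $e^T\Sigma^{-1}e\le1$, and let
$$Y=(\beta+\Sigma^{-1}e)^TX+\xi,\qquad \mu=(1+e^T\Sigma^{-1}e)^{1/2}\Phi^{-1}(\tau).$$
Since $\mathrm{Cov}(X,e^T\Sigma^{-1}X)=e$, the error is independent of $X_{A^c}$, and (2.2) holds. Standard QR estimates $\beta+\Sigma^{-1}e$. Without a restriction on $\beta$, a single endogenous predictor destroys identification.

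## 3. Theoretical Results

Fix $L\ge2/\phi(2+2|\Phi^{-1}(\tau)|)$ and $0<\kappa<1$. We use the following conditions.

(C1) Given $X$, the error has a density $f(\cdot\mid X)\le L$. The function $f_*(X)=\inf_{|t|\le1}f(t\mid X)$ satisfies $\mathrm E\{f_*(X)\mid X_{A^c}\}\ge1/L$.

(C2) $X=O\Lambda^{1/2}Z$, where $O$ is orthogonal and $\Lambda$ is diagonal with entries $L\ge\lambda_1\ge\dots\ge\lambda_p\ge1/L$. The coordinates of $Z$ are independent and symmetric, with variance one, densities bounded by $L$, and $\mathrm E\exp(Z_j^2/L^2)\le2$.

(C3) With $k=\max\{1,\lfloor\kappa p/(12u)\rfloor\}$, we have $\lambda_j-\lambda_{j+k}\ge k/(Lp)$ for all $j\le p-k$.

Condition (C1) permits heteroscedastic errors with no moments. It holds in Example 1, because $|e^T\Sigma^{-1}X|\le1$ with conditional probability at least $1/2$ given $X_{A^c}$. Condition (C2) includes normal predictors. Condition (C3) holds if consecutive eigenvalues are at least $1/(Lp)$ apart. For fixed $u$, it only prevents a fixed fraction of the eigenvalues from clustering.

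We say that the model is *identified at* $\Sigma$ if no law of $(Y,X)$ with $X\sim N(0,\Sigma)$ has two representations with different $(\mu,\beta)$, each satisfying (2.1), (2.2), (C1) and $\beta\in\mathcal B_u(\Sigma)$.

**Theorem 1.** *Let $d+s\ge1$, and let $\Sigma$ have eigenvalues in $[1/L,L]$.*

(1) *The model is identified at $\Sigma$ if and only if, for all distinct $b,b'\in\mathcal B_u(\Sigma)$, the vector $\Sigma(b-b')$ has more than $2s$ nonzero entries outside $D$.*

(2) *If $d+2s+2u>p$, the model is not identified at $\Sigma$. If $d+2s+2u\le p$, it is identified whenever the eigenvalues are distinct and no $2u\times2u$ minor of the eigenvector matrix vanishes. This covers Lebesgue almost every such $\Sigma$.*

The criterion does not involve the amount of heteroscedasticity. This is not evident from the QR equations, whose Jacobian is weighted by the error density. The proof uses tail events of the exogenous predictors as instruments. On a suitable event, one candidate quantile plane lies above the other with probability close to one, so their discrepancies cannot cancel.

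The same instruments lead to an estimator. For admissible $A'$, define
$$\Gamma_n(a,b,A')=\sup_H\Big|\frac1n\sum_{i=1}^nI(X_i\in H)\{I(Y_i<a+b^TX_i)-\tau\}\Big|,$$
where $H$ ranges over the sets $\{x:\gamma^Tx\ge t\}$ with $\gamma_{A'}=0$. This criterion is related to regression depth (Rousseeuw and Hubert (1999)). Let $\widehat V$ be an orthogonal matrix of eigenvectors of $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$. Let $r_m(b)$ be the distance from $b$ to the nearest span of $m$ columns of $\widehat V$. We take $(\widehat\mu,\widehat\beta,\widehat A)$ to be any measurable minimizer, to within $1/n$, of
$$\Gamma_n(a,b,A')+r_m(b). \tag{3.1}$$

Put $q=p-d-2s$. For $q\ge1$ and an orthogonal matrix $V$, let
$$\rho_m(V)=\min\{\|(Vx)_T\|:\ \|x\|=1,\ |\mathrm{supp}\,x|\le2m,\ |T|=q\}.$$

**Theorem 2.** *Assume* (2.1), (2.2), (C1) *and* (C2), *with $X$ normal and $q\ge1$. There is a random variable $\zeta$ with $\mathrm E\zeta^2\le Cp/n$ such that, for every $\rho\in(0,1]$, on the event $\rho_m(\widehat V)\ge\rho$,*
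$$\min\{1,\|\widehat\beta-\beta\|\}\le C_\rho\{\zeta+r_m(\beta)\}.$$

For fixed $p$, suppose that $\beta\in\mathcal B_u(\Sigma)$ and that the sufficient conditions in Theorem 1(2) hold. Take $m=u$. Then $\rho_m(\widehat V)$ has a positive limit and $r_m(\beta)=O_p(n^{-1/2})$. Hence $\widehat\beta$ is $\sqrt n$-consistent up to and including the boundary $d+2s+2u=p$.

We now allow $p$, $u$, $d$ and $s$ to grow with $n$. From here on, $m=u+\lfloor\kappa p/4\rfloor$.

**Theorem 3.** *Let $d+2s+2u\le(1-\kappa)p$, and let $\Lambda$ satisfy* (C2) *and* (C3). *There is a set $\mathcal O$ of Haar measure at least $1-\exp(-p)$, not depending on $\beta$, $A$ or the law of the error, with the following property. Suppose that $X\sim N(0,\Sigma)$, where $\Sigma=O\Lambda O^T$ and $O\in\mathcal O$, and that* (2.1), (2.2) *and* (C1) *hold. Then, for every $\beta^\circ\in\mathcal B_u(\Sigma)$,*
$$\mathrm E\min\{1,\|\widehat\beta-\beta\|^2\}\le C_\kappa\Big\{\frac{(1+u\|\beta^\circ\|^2)p}{n}+\|\beta-\beta^\circ\|^2\Big\}+\exp(-p).$$

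Thus the envelope assumption need only hold approximately. The next result shows that the factor $u$ cannot be removed. Let $\mathcal P(\Lambda,\mathcal O)$ consist of the models satisfying (2.1), (2.2) and (C1) with $X\sim N(0,\Sigma)$, $\Sigma=O\Lambda O^T$, $O\in\mathcal O$, $\beta\in\mathcal B_u(\Sigma)$ and $\|\beta\|\le1$.

**Theorem 4.** *Let $p\ge3$ and $d+s\ge1$. For every diagonal $\Lambda$ with diagonal entries in $[1/L,L]$ and every $\mathcal O$ of Haar measure at least $1/2$,*
$$\inf_{\widetilde\beta}\sup_{\mathcal P(\Lambda,\mathcal O)}\mathrm E\min\{1,\|\widetilde\beta-\beta\|^2\}\ge c\,\frac{d+s}{p}\min\Big\{1,\frac{up}{n}\Big\}.$$
*This holds even if $A$ and $\Lambda$ are known.*

Projecting $\widehat\beta$ onto the unit ball and combining the two theorems gives the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 3, let $\mathcal O$ be the set given there. If $d+s\ge\kappa p$ and $p\le n\le\exp(p)$, then*
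$$c_\kappa\min\Big\{1,\frac{up}n\Big\}\le\inf_{\widetilde\beta}\sup_{\mathcal P(\Lambda,\mathcal O)}\mathrm E\|\widetilde\beta-\beta\|^2\le C_\kappa\min\Big\{1,\frac{up}n\Big\}.$$

For comparison, if all predictors are exogenous, Theorem 2 applied with $m=q=p$ gives the rate $p/n$. For bounded $u$, the endogenous problem therefore has the rate of ordinary QR. For growing $u$, uniform consistency in Corollary 1 is possible exactly when $up/n\to0$.

The rate has a simple explanation. Lemma B.2 shows that a population eigenvector has squared distance $O\{p^2/(nk)\}$ from the span of about $3k$ sample eigenvectors. Identification limits us to a fixed fraction of all sample eigenvectors, so each of the $u$ material directions receives a number $k$ of order $p/u$. The Davis–Kahan bound at this spectral resolution would give $u^2p/n$ instead.

## 4. Estimation

Minimizing (3.1) is a combinatorial problem. When $d+s$ and $u$ are small fractions of $p$, an iteration on the QR equations suffices. For $\theta\in\mathbb R^{p+1}$, let
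$$g_n(\theta)=\frac1n\sum_{i=1}^nW_i\{I(Y_i<\theta^TW_i)-\tau\}.$$
Given a step size $\gamma$ and an integer $K$, start from $\theta=0$ and repeat the following steps $K\lceil\log n\rceil$ times.

Step 1. Compute $g_n(\theta)$ and set to zero the $d+s$ slope coordinates that are largest in absolute value. Call the result $\widetilde g$.

Step 2. Form $\theta-\gamma\widetilde g$. Keep its intercept, expand its slope in the columns of $\widehat V$, and keep the $Km$ coefficients that are largest in absolute value.

Step 3. Project the result onto the centered ball of radius $L$ to obtain the new $\theta$.

Let $\check\beta$ be the final slope. The cost is one eigendecomposition and $O(np^2+np\log n)$ further operations. Step 1 adapts residual trimming (Bhatia, Jain and Kar (2015)) to equations. Retaining extra coefficients in Step 2 follows Jain, Tewari and Kar (2014).

**Theorem 5.** *There are $c$, $\gamma$ and $K$, depending only on $L$, for which the following holds. Let $d+s\le cp$, $u\le cp$ and $\kappa\le c$, and let $\Lambda$ and the law of $Z$ satisfy* (C2) *and* (C3). *There is a set $\mathcal O'$ of Haar measure at least $1-\exp(-cp)$ such that*
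$$\mathrm E\|\check\beta-\beta\|^2\le C_\kappa\{up/n+\exp(-cp)\}$$
*whenever $O\in\mathcal O'$, $\beta\in\mathcal B_u(\Sigma)$, $\mu^2+\|\beta\|^2\le L^2$, and* (2.1), (2.2) *and* (C1) *hold.*

The proof uses (2.2) only through the QR equations for the intercept and for the predictors outside $A$.

## 5. Discussion

The surplus equations of an envelope model can take the place of external instruments. This requires a spectrum that distinguishes directions. For example, suppose that $\Sigma$ is a multiple of the identity plus a matrix of rank less than $\min\{d+2s,p\}$. Its large eigenspace then contains a vector that violates Theorem 1(1).

The results have several limits. The sharp boundary is proved for normal predictors, and the polynomial-time algorithm covers only part of the identified region. The upper and lower bounds are shown to match only when $d+s$ is proportional to $p$. The sets $\mathcal O$ and $\mathcal O'$ are not explicit, so we make no high-dimensional claim for a particular structured covariance matrix. The constants are large and grow quickly as $\kappa$ decreases. We have not studied limiting distributions or numerical performance.

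## Supplementary Material

### A. Proofs of Theorems 1 and 2

Let $\Gamma$ be the population version of $\Gamma_n$. By (2.2), $\Gamma(\mu,\beta,A)=0$.

**Lemma A.1.** *Assume* (2.1), (2.2), (C1) *and* (C2), *with $X$ normal. Put $\delta=b-\beta$. If $T$ is disjoint from $A\cup A'$ and $\|(\Sigma\delta)_T\|\ge\varrho\|\delta\|$ for some $\varrho>0$, then*
$$\Gamma(a,b,A')\ge c_\varrho\min\{1,|a-\mu|+\|\delta\|\}.$$

*Proof.* Write $\delta^TX=R+N$, where $R=\mathrm E(\delta^TX\mid X_T)$ and $N$ is independent of $X_T$. Let $\sigma^2=\delta^T\Sigma\delta$. Then $\mathrm EN^2\le\sigma^2$ and
$$\mathrm{Var}(R)=(\Sigma\delta)_T^T\Sigma_{TT}^{-1}(\Sigma\delta)_T\ge\varrho^2\sigma^2/L^2.$$

Suppose that $a\ge\mu$. Put $M=1+2L^2$ and $H=\{R\ge M\sigma\}$. This set is allowed in $\Gamma(a,b,A')$, and $P(H)\ge\Phi(-ML/\varrho)$. Let $\Delta=a-\mu+\delta^TX$ and $t=\min\{1,a-\mu+\sigma\}$. We have
$$I(\varepsilon<\Delta)\ge I(\varepsilon<t)-I(\Delta\le\varepsilon<t).$$
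By (2.2) and (C1), $P(\varepsilon<t\mid H)\ge\tau+t/L$.

On $H$, we have $t-\Delta\le-N-2L^2\sigma$. If $\sigma=0$, the event $\Delta\le\varepsilon<t$ is empty. Otherwise, the upper density bound and Chebyshev's inequality give
$$P(\Delta\le\varepsilon<t\mid H)\le\min\{L\,\mathrm E(-N-2L^2\sigma)_+,\ P(-N>2L^2\sigma)\}\le\frac{\min\{\sigma,1\}}{2L}\le\frac t{2L}.$$
Thus $\Gamma(a,b,A')\ge P(H)t/(2L)$, and the claim follows from $\sigma\ge\|\delta\|/\sqrt L$. If $a<\mu$, use $H=\{R\le-M\sigma\}$ and reverse the signs. ∎

*Proof of Theorem 1.* Suppose that the condition in (1) holds, and consider two representations $(\mu,\beta,A)$ and $(\mu',\beta',A')$. Let $\delta=\beta'-\beta$ and $T=(A\cup A')^c$. The set $A\cup A'$ has at most $2s$ elements outside $D$, so either $\delta=0$ or $(\Sigma\delta)_T\ne0$. Lemma A.1 applies for some $\varrho>0$. Since $\Gamma(\mu',\beta',A')=0$, the parameters coincide.

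If the condition fails for $b\ne b'$, write $\Sigma(b'-b)=e-e'$, where $e$ and $e'$ are each supported on an admissible set. Scale all four vectors so that Example 1 applies to both $(b,e)$ and $(b',e')$. Because $b+\Sigma^{-1}e=b'+\Sigma^{-1}e'$, the two models give the same law. This proves (1).

For (2), first suppose that $q<2u$. Choose $T\subseteq D^c$ with $|T|=\max\{q,0\}$. Then $|D^c\setminus T|\le2s$ and $|T|<\min\{2u,p\}$. The span of any $\min\{2u,p\}$ orthonormal eigenvectors therefore contains a $\delta\ne0$ with $(\Sigma\delta)_T=0$. This $\delta$ is a difference of two elements of $\mathcal B_u(\Sigma)$, so the condition in (1) fails.

Now let $q\ge2u$, with distinct eigenvalues. The nonzero vector $\Sigma(b-b')$ lies in the span of $2u$ eigenvectors. If it has at most $2s$ nonzero entries outside $D$, it has at least $2u$ zero entries, and a $2u\times2u$ minor vanishes. Each minor is an analytic function that is not identically zero on either component of the orthogonal group, as signed permutation matrices show. Its zero set is thus Haar null. Finally, Lebesgue measure on symmetric matrices is orthogonally invariant and gives no mass to repeated eigenvalues. ∎

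*Proof of Theorem 2.* Let $\zeta=\sup|\Gamma_n-\Gamma|+\|\widehat\Sigma-\Sigma\|+1/n$. Intersections of two half-spaces in $\mathbb R^{p+1}$ have VC dimension $O(p)$. Hence the first term has second moment at most $Cp/n$ (van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1)). So does the second (Vershynin (2018, Theorem 4.6.1)).

We may assume $\|\widehat\Sigma-\Sigma\|\le\rho/(4L)$, since otherwise the claim is trivial. Comparison with the true parameter gives
$$\Gamma(\widehat\mu,\widehat\beta,\widehat A)+r_m(\widehat\beta)\le\eta:=2\zeta+r_m(\beta).$$
Therefore $\delta=\widehat\beta-\beta$ can be written as $\delta_1+\delta_2$, where $\delta_1$ lies in the span of at most $2m$ sample eigenvectors and $\|\delta_2\|\le2\eta$. The vector $\widehat\Sigma\delta_1$ lies in the same span. Choose $T$ of size $q$ disjoint from $A\cup\widehat A$. Then
$$\|(\Sigma\delta)_T\|\ge\rho\|\widehat\Sigma\delta_1\|-\|\widehat\Sigma-\Sigma\|\|\delta_1\|-L\|\delta_2\|\ge\frac{\rho}{2L}\|\delta\|-4L\eta.$$
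Either $\|\delta\|\le16L^2\eta/\rho$, or Lemma A.1 applies with $\varrho=\rho/(4L)$ and gives $\min\{1,\|\delta\|\}\le C_\rho\eta$. ∎

### B. Proof of Theorem 3

Ledoit and Péché (2011) describe asymptotically how population eigenvectors spread over sample eigenvectors. We need a finite-sample bound. We obtain it by adding the observations to a resolvent one at a time, a device used by Cheng and Montanari (2024) for ridge regression.

Under (C2), expanding the quadratic form shows that every complex matrix $B$ satisfies
$$\mathrm E|X^TBX-\mathrm{tr}(\Sigma B)|^2\le C\|B\|_F^2,\qquad\text{and hence}\qquad \mathrm E\|BX\|^4\le C\|B\|_F^4. \tag{B.1}$$
Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. For $w>0$, put
$$z=\lambda+\mathrm iw,\quad R=(\Sigma-zI)^{-1},\quad N=\|R\|_F,\quad \vartheta=1-\mathrm{tr}(\Sigma R)/n,$$
and define a Hilbert norm on complex matrices by
$$\|B\|_*^2=\frac{\|B\|_F^2+|\mathrm{tr}(\Sigma B)|^2}{N^2}+w^2\|Bv\|^2.$$

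**Lemma B.1.** *Assume* (C2) *and $N^2\le cn$ for a sufficiently small $c$. Then $G=(\widehat\Sigma/\vartheta-zI)^{-1}$ satisfies*
$$\mathrm E\min\{1,\|G-R\|_*^2\}\le CN^2/n,$$
*where the minimum is taken to be one if the inverse does not exist.*

*Proof.* First, $|\vartheta-1|\le L\sqrt pN/n\le1/2$. Define, as long as the inverses exist,
$$G_i=\Big\{\Sigma-zI+\frac1n\sum_{l\le i}\Big(\frac{X_lX_l^T}{\vartheta}-\Sigma\Big)\Big\}^{-1},\quad P_i=(G_{i-1}^{-1}-\Sigma/n)^{-1},\quad t_i=\vartheta+\frac{X_i^TP_iX_i}n.$$
These matrices are complex symmetric, with $G_0=R$ and $G_n=G$. Let $\nu$ be the first $i$ at which $|t_i-1|>1/2$ or $\|G_i-R\|_*>1$, with $\nu=\infty$ if there is none. Write $\mathrm E_i$ for expectation given $X_1,\dots,X_{i-1}$.

On $\{\nu\ge i\}$, we have $\|G_{i-1}\|_F\le2N$ and $\|G_{i-1}v\|\le2/w$. Since $N/n$ is small, $P_i=(I-G_{i-1}\Sigma/n)^{-1}G_{i-1}$ exists. Using also $P_i-G_{i-1}=G_{i-1}\Sigma P_i/n$, we get
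$$\|P_i\|_F\le3N,\qquad\|P_iv\|\le3/w,\qquad|\mathrm{tr}\{\Sigma(P_i-R)\}|\le2N.$$
Put $U_i=P_iX_iX_i^TP_i$. Then
$$\|U_i\|_*\le C\|P_iX_i\|^2/N+w\|P_iX_i\|\,|X_i^TP_iv|,\qquad t_i-1=\{X_i^TP_iX_i-\mathrm{tr}(\Sigma R)\}/n.$$
Consequently, (B.1) gives
$$\mathrm E_i\|U_i\|_*^2\le CN^2,\qquad\mathrm E_i|t_i-1|^2\le CN^2/n^2. \tag{B.2}$$

If $|t_i-1|\le1/2$, the Sherman–Morrison formula shows that $G_i$ exists and equals $P_i-U_i/(nt_i)$. Thus $G_i-G_{i-1}=M_i+B_i$, where
$$M_i=\frac{P_i\Sigma P_i-U_i}{n},\qquad B_i=\Big(1-\frac1{t_i}\Big)\frac{U_i}n-\frac{G_{i-1}\Sigma P_i\Sigma P_i}{n^2}.$$
The last term of $B_i$ has $\|\cdot\|_*$ norm at most $CN^2/n^2$. By (B.2) and the Cauchy–Schwarz inequality,
$$\mathrm E_iM_i=0,\qquad\mathrm E_i\|M_i\|_*^2\le\frac{CN^2}{n^2},\qquad\mathrm E_i\{\|B_i\|_*I(|t_i-1|\le1/2)\}\le\frac{CN^2}{n^2}.$$

Let
$$M^*=\max_{j\le n}\Big\|\sum_{i\le j\wedge\nu}M_i\Big\|_*,\qquad B^*=\sum_{i\le n\wedge\nu}\|B_i\|_*I(|t_i-1|\le1/2).$$
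Doob's inequality gives $\mathrm E(M^*)^2\le CN^2/n$, and summation gives $\mathrm EB^*\le CN^2/n$. By (B.2), the probability that $|t_i-1|>1/2$ for some $i\le n\wedge\nu$ is at most $CN^2/n$. Outside this event, $\|G_{n\wedge\nu}-R\|_*\le M^*+B^*$, and the left side exceeds one if $\nu\le n$. Hence, outside this event,
$$\min\{1,\|G-R\|_*^2\}\le\min\{1,(M^*+B^*)^2\}\le2(M^*)^2+2B^*.$$
Taking expectations completes the proof. ∎

**Lemma B.2.** *Under* (C2) *and* (C3), *every $b\in\mathcal B_u(\Sigma)$ satisfies*
$$\mathrm E\,r_m(b)^2\le C\|b\|^2\frac{p^2}{nk}\le C_\kappa\|b\|^2\frac{up}n.$$

*Proof.* The definitions give $(3k-2)u\le m$ and $k\ge\kappa p/(24u)$. The latter yields the second inequality. Since $r_m(b)\le\|b\|$, we may assume that $p^2/(nk)$ is small.

Take a unit eigenvector $v$ with eigenvalue $\lambda_j$, and set $w=k/(4Lp)$. By (C3), $|\lambda_i-\lambda_j|\ge4w\lfloor|i-j|/k\rfloor$. Writing $\sigma_i$ for the $i$-th largest singular value, we obtain
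$$N^2\le3k/w^2=48L^2p^2/k,\qquad\sigma_{2k}(R)\le1/(4w).$$
In particular, Lemma B.1 applies. Let $J_v$ index the sample eigenvalues with $|\widehat\lambda_i/\vartheta-z|<2w$ if there are at most $3k-2$ of them, and let $J_v$ be empty otherwise. Let $\Pi_v$ project onto the span of the sample eigenvectors outside $J_v$.

Suppose that $\|G-R\|_*\le1/8$. Then $\sigma_k(G-R)\le N/(8\sqrt k)\le1/(4w)$, and Weyl's inequality gives $\sigma_{3k-1}(G)\le1/(2w)$. The matrix $G$ is diagonal in the sample eigenbasis. So the first case in the definition of $J_v$ occurs, and $\|\Pi_vG\|\le1/(2w)$. Since $v=-\mathrm iwRv$,
$$\|\Pi_vv\|\le w\|G\Pi_vv\|+w\|(G-R)v\|\le\tfrac12\|\Pi_vv\|+\|G-R\|_*.$$
In all cases, therefore, $\|\Pi_vv\|^2\le64\min\{1,\|G-R\|_*^2\}$. Lemma B.1 gives $\mathrm E\|\Pi_vv\|^2\le Cp^2/(nk)$.

Write $b=\sum_l\eta_lv_l$, using at most $u$ unit vectors from distinct eigenspaces. Let $\Pi$ project onto the span of the sample eigenvectors outside $\bigcup_lJ_{v_l}$. This union has at most $m$ elements and depends on the data only through the sample eigenvalues. By (C2), the reflection $F$ that changes the sign of one eigenspace of $\Sigma$ preserves the law of $X$. It changes $\Pi$ to $F\Pi F$, so $\mathrm E(v_l^T\Pi v_{l'})=0$ for $l\ne l'$. Hence
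$$\mathrm E\,r_m(b)^2\le\mathrm E\|\Pi b\|^2=\sum_l\eta_l^2\,\mathrm E\|\Pi v_l\|^2\le C\|b\|^2p^2/(nk).\qquad∎$$

*Proof of Theorem 3.* Let $V$ be Haar distributed. For a fixed unit vector $x$ and $|T|=q$, the spherical small-ball bound of Dasgupta and Gupta (2003, Lemma 2.2) gives
$$P\{\|(Vx)_T\|\le2\rho\}\le\{4\exp(1)\rho^2p/q\}^{q/2}\le(2\rho)^q\exp(p/2).$$
There are at most $4^p$ choices of $T$ and of a support of size $2m$. The unit sphere on each support has a $\rho$-net of size at most $(3/\rho)^{2m}$. Since $q-2m\ge\kappa p/2$, the choice $\rho=300^{-2/\kappa}$ yields
$$P\{\rho_m(V)<\rho\}\le40^p\rho^{\kappa p/2}\le\exp(-2p).$$

Up to column signs, $\widehat V=O\widehat V_0$, where $\widehat V_0$ is computed from the vectors $\Lambda^{1/2}Z_i$. If $O$ is Haar distributed and independent of the $Z_i$, then $O\widehat V_0$ is Haar distributed. By Fubini's theorem and Markov's inequality, the set
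$$\mathcal O=\big\{O:\ P_O\{\rho_m(\widehat V)<\rho\}\le\exp(-p)\big\}$$
has measure at least $1-\exp(-p)$. Now apply Theorem 2, the inequality $r_m(\beta)\le r_m(\beta^\circ)+\|\beta-\beta^\circ\|$, and Lemma B.2. ∎

### C. Proof of Theorem 4

We show that small rotations within groups of nearby eigenvalues can hide the endogeneity bias. Fix an admissible $A$ of size $\bar s=d+s$.

*The prior.* Divide $[0,L]$ into $\max\{1,\lfloor u/2\rfloor\}$ intervals of equal length $h\le3L/u$, and group the indices according to the interval containing $\lambda_j$. Discard empty groups, and split each group of size two into singletons. Since $p\ge3$, at most $u$ groups remain. Group $l$ has size $p_l=1$ or $p_l\ge3$. Choose an index $j_l$ in it, and put $\omega_l=\lambda_{j_l}$.

Let $r^2=1/(20L^2)$ and $t^2=r^2\min\{u/n,1/p\}$. Draw $O=(o_1,\dots,o_p)$ from Haar measure, and put $\Sigma=O\Lambda O^T$. Let $P_l$ project onto the span of the columns in group $l$. With independent chi variables $\chi_l$ on $p_l$ degrees of freedom, define
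$$x=rp^{-1/2}\sum_l\chi_lo_{j_l}.$$
Given all the $P_l$, the vectors $o_{j_l}$ are independent and uniform on the unit spheres of their ranges. Thus $x\sim N(0,r^2I/p)$, independently of the $P_l$.

Independently, draw $e$ with $e_A\sim N(0,t^2I)$ and $e_{A^c}=0$, and put $g=x+e$. Generate the data by the equations of Example 1 with $\beta=\Sigma^{-1}x$, so that $Y=(\Sigma^{-1}g)^TX+\xi$. Then $\beta\in\mathcal B_u(\Sigma)$ and
$$\beta=\Omega^{-1}(g-e),\qquad\text{where }\Omega=\sum_l\omega_lP_l. \tag{C.1}$$
By Markov's inequality, each of the events $\|\beta\|>1$ and $e^T\Sigma^{-1}e>1$ has probability at most $1/20$. The model therefore belongs to $\mathcal P(\Lambda,\mathcal O)$ with probability at least $0.4$.

*A reference model.* Write $x_l=P_lx$, and define $e_l$ and $g_l$ likewise. In the range of $P_l$, let $R_l$ be the plane rotation, through an angle $\alpha_l\le\pi/2$, that carries the line spanned by $x_l$ to the line spanned by $g_l$. For a singleton, let $R_l$ be the identity. Put $R=\bigoplus_lR_l$ and $\Sigma_0=R\Sigma R^T$.

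Given the $P_l$, $x$ and $e$, the other columns of $O$ in group $l$ form a uniform frame orthogonal to $x_l$ in the range of $P_l$. The rotation $R_l$ maps it to a uniform frame orthogonal to $g_l$. So the conditional law of $\Sigma_0$ depends only on the $P_l$ and $g$. It follows that, given $\mathcal Z=((P_l)_l,g,\Sigma_0)$, the vector $e_A$ has the same law as it has given $g$. This law is normal with covariance $t_1^2I$, where
$$t_1^2=(t^{-2}+p/r^2)^{-1}\ge t^2/2.$$

On the range of $P_l$, the matrix $\Sigma-\omega_lI$ has norm at most $h$. Moreover, $\|R_l-I\|_F\le2\sin\alpha_l\le2\|e_l\|/\|x_l\|$. For $p_l\ge3$, the variables $\|e_l\|$ and $\|x_l\|$ are independent, with $\mathrm E\|e_l\|^2=t^2\bar sp_l/p$ and $\mathrm E\|x_l\|^{-2}=p/\{r^2(p_l-2)\}$. Hence
$$\mathrm E\|\Sigma-\Sigma_0\|_F^2\le16h^2\sum_{l:\,p_l\ge3}\mathrm E\frac{\|e_l\|^2}{\|x_l\|^2}\le\frac{48h^2ut^2\bar s}{r^2}\le\frac{Ct^2\bar s}u.$$
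In addition,
$$\|\Sigma^{-1}g-\Sigma_0^{-1}g\|=\Big\|\sum_l(\Sigma^{-1}-\omega_l^{-1}I)e_l\Big\|\le L^2h\|e\|.$$

Let $\mathbb P$ be the joint law of the prior variables and the data. Let $\mathbb P_0$ use the same prior, but generate the data from $X\sim N(0,\Sigma_0)$ and $Y=(\Sigma_0^{-1}g)^TX+\xi$. Both covariance matrices have eigenvalues in $[1/L,L]$. The formula for the Kullback–Leibler divergence between normal laws gives
$$\mathrm{KL}(\mathbb P,\mathbb P_0)\le Cn\,\mathrm E\{\|\Sigma-\Sigma_0\|_F^2+\|\Sigma^{-1}g-\Sigma_0^{-1}g\|^2\}\le Cnt^2\bar s/u\le C\bar s.$$

*Conclusion.* We use the continuous form of Fano's argument (Duchi and Wainwright (2013)). For an estimator $\widetilde\beta$ and $0<y<1/3$, consider the event
$$E=\{\|\widetilde\beta-\beta\|^2\le y\bar st_1^2/L^2\}.$$
By (C.1), on $E$ the vector $e$ lies within distance $(y\bar s)^{1/2}t_1$ of $g-\Omega\widetilde\beta$. Under $\mathbb P_0$, the data are independent of $e$ given $\mathcal Z$. Anderson's inequality and the chi-squared Chernoff bound give
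$$\mathbb P_0(E)\le P(\chi^2_{\bar s}\le y\bar s)\le(3y)^{\bar s/2}.$$
By the data processing inequality,
$$\mathbb P(E)\le\frac{C\bar s+\log2}{(\bar s/2)\log\{1/(3y)\}}\le0.1$$
for a sufficiently small $y$ depending only on $L$. With probability at least $0.3$, the model is thus in $\mathcal P(\Lambda,\mathcal O)$ and the squared error exceeds $c\bar s\min\{u/n,1/p\}$. The theorem follows. ∎

### D. Proof of Theorem 5

Let $\theta_0=(\mu,\beta^T)^T$, $\bar s=d+s$ and $g(\theta)=\mathrm Eg_n(\theta)$. By (2.2), $g(\theta_0)$ is supported on the slope coordinates in $A$. Put $G(\Delta)=g(\theta_0+\Delta)-g(\theta_0)$.

*The population step.* The upper density bound gives $\|G(\Delta)\|\le L^2\|\Delta\|$. We next show that, for $\Delta\ne0$ and small $\eta$,
$$P(|\Delta^TW|\le\eta\|\Delta\|)\le C\sqrt\eta.$$
Every linear form $v^TZ$ with $\|v\|=1$ has density at most $\sqrt2L$ (Rudelson and Vershynin (2015, Theorem 1.2)). This proves the claim if the slope part of $\Delta$ has norm at least $\sqrt\eta\|\Delta\|$. Otherwise, the intercept exceeds $(1/2+\eta)\|\Delta\|$ in absolute value, and Chebyshev's inequality proves it.

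Fix $\eta\le1/(2L)$ such that this probability is at most $1/(2L^2)$. Since $f_*\le L$ and $\mathrm Ef_*(X)\ge1/L$, for $\|\Delta\|\le2L$ we have
$$\Delta^TG(\Delta)\ge\mathrm E\big[f_*(X)|\Delta^TW|\min\{1,|\Delta^TW|\}\big]\ge a\|\Delta\|^2,\qquad a=\eta^2/(2L).$$
Take $\gamma=a/L^4$, $\iota=a^2/(8L^4)$ and $K=1+\lceil\iota^{-2}\rceil$. Expanding the square gives
$$\|\Delta-\gamma G(\Delta)\|\le(1-4\iota)\|\Delta\|. \tag{D.1}$$

*Sampling error.* Let $\zeta=\sup_\theta\|g_n(\theta)-g(\theta)\|$. Symmetrize, condition on the data, and fix a unit vector $v$. The sets $\{Y<\theta^TW\}$ have VC dimension $O(p)$. Apply the VC entropy bound under the empirical measure weighted by $(v^TW_i)^2$. Dudley's inequality then bounds the symmetrized supremum in direction $v$ by
$$C\Big\{\frac1n\sum_i(v^TW_i)^2\Big\}^{1/2}\frac{\sqrt p+t}{\sqrt n}$$
with probability at least $1-2\exp(-t^2)$. Take a union bound over a $1/2$-net of at most $5^{p+1}$ directions, integrate in $t$, and use $\mathrm E\|n^{-1}\sum_iW_iW_i^T\|\le C$. This gives $\mathrm E\zeta^2\le Cp/n$.

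*The eigenbasis.* Let $\chi(V)$ be the largest operator norm of a submatrix of $V$ with at most $2\bar s$ rows and $2Km$ columns. For Haar distributed $V$ and fixed unit vectors $x$ and $y$, we have $P(|x^TVy|>\iota/2)\le2\exp(-p\iota^2/8)$. Taking $1/4$-nets,
$$P\{\chi(V)>\iota\}\le2\binom p{2\bar s}\binom p{2Km}9^{2\bar s+2Km}\exp(-p\iota^2/8).$$
Here $\bar s\le cp$, $m\le2cp$ and $p\ge1/c$. For a sufficiently small $c$, the right side is at most $\exp(-2cp)$. As in the proof of Theorem 3, there is a set $\mathcal O'$ of the stated measure on which $P_O\{\chi(\widehat V)>\iota\}\le\exp(-cp)$.

*One iteration.* Suppose that $\chi(\widehat V)\le\iota$, and let $\Delta=\theta-\theta_0$ be the current error. Write $g_n(\theta)=g(\theta_0)+h$, so that $\|h-G(\Delta)\|\le\zeta$. Enlarge $A$ to size $\bar s$ if necessary, and let $A'$ be the set trimmed in Step 1. By the choice of $A'$,
$$\|g_n(\theta)_{A\setminus A'}\|\le\|g_n(\theta)_{A'\setminus A}\|\le\|h\|.$$
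Thus $\widetilde g-h$ is supported on $A\cup A'$ and has norm at most $2\|h\|$.

Let $\theta_*$ have intercept $\mu$, and let its slope be the best approximation of $\beta$ by $m$ sample eigenvectors, indexed by $J_*$. Then $\|\theta_*\|\le L$ and $\|\theta_*-\theta_0\|=r_m(\beta)$. Put $y=\theta-\gamma\widetilde g$, and let $J$ index the coefficients retained in Step 2. Write $\Pi_I$ for the projection onto the sample eigenvectors indexed by $I$. Let $\Pi$ project onto the intercept together with the sample eigenvectors indexed by $J\cup J_*$.

The output of Step 2 is $\Pi y-\Pi_{J_*\setminus J}y$. Since $J$ contains the largest coefficients,
$$\|\Pi_{J_*\setminus J}y\|^2\le\frac{\|\Pi_{J\setminus J_*}y\|^2}{K-1}\le\iota^2\|\Pi(y-\theta_*)\|^2.$$
The output is therefore within $(1+\iota)\|\Pi(y-\theta_*)\|$ of $\theta_*$, and Step 3 does not increase this distance. The bound on $\chi(\widehat V)$ gives $\|\Pi(\widetilde g-h)\|\le2\iota\|h\|$. Together with (D.1), this yields
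$$\|\Pi(y-\theta_*)\|\le(1-4\iota)\|\Delta\|+r_m(\beta)+\gamma\zeta+2\gamma\iota(L^2\|\Delta\|+\zeta).$$
Because $2\gamma L^2\le1$, the new error has norm at most $(1-2\iota)\|\Delta\|+C\{\zeta+r_m(\beta)\}$.

After $K\lceil\log n\rceil$ iterations, the error is at most $C\{1/n+\zeta+r_m(\beta)\}$. On the event $\chi(\widehat V)>\iota$, it is at most $2L$. Lemma B.2 completes the proof. ∎
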